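# On the Largest Crosstalk Compatible With a Concave Sum-Rate Function in OFDM Systems

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sum rate of an orthogonal frequency-division multiplexing system is concave in the transmit powers when crosstalk is weak. We ask how strong the crosstalk can be. For K users with a common peak signal-to-noise ratio S, let Γ(K,S) be the largest interference-to-signal ratio that all receivers can suffer at full power while the sum rate stays concave. We prove that Γ(K,S) is asymptotic to $(2/S^3)^{1/(2K+1)}$ for each fixed K ≥ 2 as S → ∞, and we give an estimate that is uniform in K. In particular, O(log S) users suffice for concavity to hold with more interference than signal at every receiver. The asymptotic limit is attained by rings with geometrically decaying gains. In contrast, a sufficient condition that is preserved when cross gains are reduced cannot exceed $(2/S^3)^{1/5}+70/S$, whatever the number of users. We also classify the networks whose sum rate is concave at all powers.**

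***Index Terms*—OFDM, sum-rate function, concavity, crosstalk, extremal networks.**

## I. Introduction

LINKS that share a frequency band must choose their transmit powers with each other in mind, since one link's signal is another's noise. Maximizing the sum rate in this setting is NP-hard in general [2], [3]. It becomes a convex program when the sum rate is concave in the powers. It is therefore useful to know how much interference concavity can tolerate.

Earlier work associates concavity with weak interference. In [3] and [4], strong mutual coupling is shown to make Frequency Division Multiple Access (FDMA) optimal. In [5], channel conditions are given under which spectrum management is solvable in polynomial time. Yamamoto [6] and Chi *et al.* [1] derive explicit sufficient conditions for concavity. When all users have peak signal-to-noise ratio (SNR) S, the conditions of [1] limit the total normalized crosstalk at each receiver to 1/(1+S) (see Appendix E). The interference must thus stay below the noise. For two users, Shang *et al.* [7] show that the sum capacity is concave in the powers. It coincides with the sum rate in the noisy-interference regime, so concavity follows for symmetric crosstalk up to about $(2S)^{-2/3}$. Another line of work obtains convexity after a change of variables [8], [9], which is a different property from the one studied here.

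In this letter, we determine how far concavity conditions can be extended, measured by the crosstalk that every receiver suffers. For a fixed number K ≥ 2 of users and a common peak SNR S → ∞, there are three scales:

- The conditions of [1] reach at most $S^{-1}$.
- Conditions that are preserved when cross gains are reduced reach at most order $S^{-3/5}$.
- Concavity itself extends to order $S^{-3/(2K+1)}$ and no further. We also find the leading constant.

When K grows logarithmically in S, the crosstalk can exceed any prescribed constant. Concavity is therefore not confined to weak interference. Our examples have finely tuned gains, and we prove that at high SNR every network with a concave sum rate is approximately multiplicative in the same way.

## II. System Model and Problem Description

We use the model of [1], with K ≥ 2 users and N subcarriers. On subcarrier n, let $g_{lk}^n$ be the gain from transmitter l to receiver k, let $\eta_k^n$ be the noise power, and let $p_k^n$ be the transmit power. Direct gains and noise powers are positive, and logarithms are natural. The problem is

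$$\max\ \sum_{n=1}^N\sum_{k=1}^K\log\left(1+\frac{g_{kk}^np_k^n}{\eta_k^n+\sum_{l\ne k}g_{lk}^np_l^n}\right)\quad\text{subject to}\quad \sum_n p_k^n\le P_k^{\max},\ \ p_k^n\ge0. \tag{1}$$

The objective is concave on the feasible set if and only if the term of each subcarrier is concave on the box $\prod_k[0,P_k^{\max}]$. Sufficiency is clear, and necessity follows by switching off the other subcarriers. We therefore fix a subcarrier and drop n.

Put $x_k=g_{kk}p_k/\eta_k$. Define the *crosstalk matrix* A by $A_{kk}=0$ and $A_{kl}=g_{lk}\eta_l/(g_{ll}\eta_k)$ for $l\neq k$. Rows correspond to receivers and columns to transmitters. Every nonnegative matrix with zero diagonal can occur. The sum rate on the subcarrier is

$$R_A(x)=\sum_k\log\frac{t_k}{u_k},\qquad G=I+A,\quad t=\mathbf 1+Gx,\quad u=\mathbf 1+Ax.$$

Throughout, S ≥ 1 and s = 1/S. We call A *S-concave* if $R_A$ is concave on $[0,S]^K$. Our necessary conditions apply whenever all peak SNRs are at least S, and our sufficient conditions apply whenever all are at most S. Define

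$$\gamma(A)=\min_k\sum_l A_{kl},\qquad \Gamma(K,S)=\sup\{\gamma(A): A\text{ is }K\times K\text{ and }S\text{-concave}\}.$$

At $x=S\mathbf 1$, every receiver sees interference at least γ(A) times its signal. We take the minimum over receivers because sparing one receiver makes the question easy: a one-sided two-user channel with cross gain below 1 is concave at all powers [7]. Our goal is to determine Γ(K,S).

Differentiating twice shows that A is S-concave if and only if

$$\sum_k\frac{(Av)_k^2}{u_k^2}\le\sum_k\frac{(Gv)_k^2}{t_k^2}\qquad\text{for all }x\in[0,S]^K,\ v\in\mathbb R^K. \tag{2}$$

## III. Crosstalk Limits for Concavity

### A. Ring Networks

Index the users modulo K and choose hop gains $a_1,\dots,a_K\ge0$. Let the gain from transmitter l to receiver k be the product of the hop gains on the way from l forward to k:

$$A=C+C^2+\dots+C^{K-1},\qquad C_{k+1,k}=a_k, \tag{3}$$

where all other entries of C are zero. We call A a *ring*. The *uniform ring* has $a_k=a<1$ for all k, so that $\gamma(A)=(a-a^K)/(1-a)$.

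For 0 < a < 1, put $T=1+S/(1-a)$ and $b=1-a-a^KT$, and consider the conditions

i) $b>0$,

ii) $a^{2K}T^2(aT+2b)<2b^3$.

*Theorem 1:* If i) and ii) hold, then for every ring with hop gains in [0,a], the Hessian of $R_A$ is negative definite on $[0,S]^K$.

*Proof:* See Appendix A. ■

The conditions require the gain $a^K$ of a full turn to be small, while a single hop may be strong. By continuity, all crosstalk matrices sufficiently close to such a ring are also S-concave.

### B. The Structure of Concave Networks

In a ring, transmitter l reaches the other receivers as though its signal were relayed by user l+1. At high SNR, every concave network has approximately this property.

*Theorem 2:*

(a) Let S ≥ 256 and let A be S-concave. For every user l there is a user $m=\pi(l)\ne l$ such that

$$|A_{kl}-A_{km}A_{ml}|\le 8/\sqrt S\qquad\text{for all }k\ne m. \tag{4}$$

(b) $R_A$ is concave on $[0,\infty)^K$ if and only if $I+A=(I-C)^{-1}$ for a nonnegative matrix C with three properties: each column has at most one nonzero entry, the nonzero entries form no directed cycle or loop, and each row has Euclidean norm at most 1.

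*Proof:* See Appendix B. ■

The error in (4) does not depend on K. Part (b) describes a forest in which gains multiply along paths toward the roots. The leaves receive no interference, so such a network has γ(A) = 0.

### C. The Largest Crosstalk

Our main result shows that rings are asymptotically optimal among all networks.

*Theorem 3:*

(a) For every fixed K ≥ 2, as S → ∞,

$$\Gamma(K,S)=(1+o(1))\left(\frac{2}{S^3}\right)^{1/(2K+1)}. \tag{5}$$

(b) For all K ≥ 2 and S ≥ 1,

$$\left|(2K+1)\log\left(1+\frac1{\Gamma(K,S)}\right)-3\log S\right|\le 51\log K. \tag{6}$$

In both parts, uniform rings give the lower bound on Γ.

*Proof:* See Appendix C. ■

*Corollary 1:* Fix γ > 0. As S → ∞, the least number of users in an S-concave network with γ(A) ≥ γ is

$$\left(\frac32+o(1)\right)\frac{\log S}{\log(1+1/\gamma)}.$$

*Proof:* By (6), such a network can exist only if $(2K+1)\log(1+1/\gamma)\ge3\log S-51\log K$. One does exist if $(2K+1)\log(1+1/\gamma)>3\log S+51\log K$. The first inequality forces K → ∞, so the terms in log K are o(K). ■

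### D. Conditions That Only Require Small Gains

Call a sufficient condition for concavity *monotone* if it remains satisfied when cross gains are reduced. Upper bounds on the entries, row sums, spectral norm or spectral radius of A are monotone. So is the noisy-interference condition used in [7]. No such condition approaches (5) when K ≥ 3.

*Theorem 4:* Suppose that every A′ with 0 ≤ A′ ≤ A entrywise is S-concave. Then, for any K,

$$\gamma(A)\le(2/S^3)^{1/5}+70/S. \tag{7}$$

For even K, the leading term is attained as S → ∞.

*Proof:* See Appendix D. ■

The gap between (5) and (7) arises because removing interference can destroy concavity. Deleting all but the nearest-neighbor links of a uniform ring gives a cyclic channel of the type studied in [10]. By Lemma 2 below, this channel is not S-concave once $a^5S^3>2$.

The arguments in [1] and [6] bound the off-diagonal terms of a quadratic form by its diagonal terms. We instead work in the coordinates Gv, where (2) involves the matrix $A(I+A)^{-1}$. For a ring, this matrix has at most two nonzero entries per row. Matrices of this form, called quasi-inverses, were used in [8] to convexify sum-rate maximization by a change of variables.

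## IV. Numerical Examples

Table I evaluates Theorem 1 at S = 1000 (30 dB). Condition i) holds in every row. At this SNR, the conditions of [1] require γ(A) < 0.001, and every monotone condition requires γ(A) < 0.089.

TABLE I. Uniform rings with a concave sum rate at S = 1000

| K | a | Left side of ii) | Right side of ii) | γ(A) |
|---|---|---|---|---|
| 2 | 0.014 | 0.63 | 0.97 | 0.014 |
| 4 | 0.09 | 0.52 | 1.18 | 0.099 |
| 8 | 0.27 | 0.56 | 0.66 | 0.370 |
| 16 | 0.48 | 0.22 | 0.26 | 0.923 |
| 20 | 0.54 | 0.11 | 0.18 | 1.174 |

In the last row, every receiver hears more interference than signal at equal powers. Suppose that this ring is used on N = 10 identical subcarriers. By strict concavity, (1) has a unique solution, which must be invariant under rotating the users and permuting the subcarriers. The sum rate increases along such allocations, so the solution is $x_k^n=S/N$ for all k and n. All 20 users share every subcarrier, and the sum rate is about 12.2 nats per subcarrier. FDMA gives at most log(1+S) ≈ 6.9.

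## V. Conclusion and Future Work

We determined the largest crosstalk that all receivers can suffer under a concave sum rate, with the exact leading constant for fixed K at high SNR. For K ≥ 3 it exceeds what any monotone condition can certify by a power of the SNR. The price is an approximately multiplicative pattern of gains. We have not optimized the constants in (4), (6) and (7), apart from the leading term of (7). The exact value of Γ(K,S) at finite SNR remains open.

## Appendix A
## Proof of Theorem 1

Let $\varepsilon=a_1\cdots a_K\le a^K$. Since $C^K=\varepsilon I$, we have $(I-C)G=(1-\varepsilon)I$, which rearranges to

$$(1-\varepsilon)A=(C-\varepsilon I)G. \tag{8}$$

Fix $x\in[0,S]^K$ and v ≠ 0. Put $z_k=(Gv)_k/t_k$ and $r_k=a_kt_k$. Then z ≠ 0, $t_k\le T$ and $r_k\le aT$. Applying (8) to v and to x gives

$$(1-\varepsilon)(Av)_k=r_{k-1}z_{k-1}-\varepsilon t_kz_k,$$

$$(1-\varepsilon)u_k=r_{k-1}+1-a_{k-1}-\varepsilon t_k\ge r_{k-1}+b.$$

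Let $\theta_k=2b/(r_k+2b)\in(0,1]$. By the Cauchy–Schwarz inequality,

$$(r_{k-1}z_{k-1}-\varepsilon t_kz_k)^2\le\left[r_{k-1}(r_{k-1}+2b)+\frac{\varepsilon^2t_k^2(r_k+2b)}{2b}\right]\left[(1-\theta_{k-1})z_{k-1}^2+\theta_kz_k^2\right].$$

By ii), the fraction in the first bracket is less than $b^2$, so that bracket is less than $(r_{k-1}+b)^2$. Hence, for some κ < 1 and all k,

$$\frac{(Av)_k^2}{u_k^2}\le\kappa\left[(1-\theta_{k-1})z_{k-1}^2+\theta_kz_k^2\right].$$

The right sides sum to $\kappa\sum_kz_k^2$, so (2) holds strictly. ■

## Appendix B
## Three Lemmas and the Proof of Theorem 2

In the lemmas, A is S-concave. We first record three facts.

- Every principal submatrix of A is S-concave, as is seen by setting the other powers to zero.
- At x = 0, (2) reads $\|Av\|\le\|Gv\|$ in the Euclidean norm. Thus $\|v\|=\|Gv-Av\|\le2\|Gv\|$. So G and its principal submatrices $G_J$ are invertible, and $\|G^{-1}\|\le2$.
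- Taking x = 0 and $v=e_k-e_l$ gives $A_{kl}+A_{lk}\le1$. In particular, $A_{kl}\le1$ and $A_{kl}A_{lk}\le1/4$.

*Lemma 1:* Fix a user l and a nonempty set J of other users. Let y solve $G_Jy=(A_{jl})_{j\in J}$, and put $h=\sum_{j\in J}A_{lj}y_j$. Then

$$h^2+s^2\sum_{j\in J}\frac{y_j^2}{(A_{jl}+s)^2}\le\frac{(1-h)^2}{(1+S)^2}, \tag{9}$$

and consequently

$$\sum_{j\in J}\frac{y_j^2}{(A_{jl}+s)^2}\le1. \tag{10}$$

*Proof:* Restrict the network to J ∪ {l}. Take $x=Se_l$, $v_l=1$ and $v_j=-y_j$ for j ∈ J. For j ∈ J we have $(Gv)_j=0$, $(Av)_j=y_j$ and $u_j=1+SA_{jl}$. Also $(Av)_l=-h$, $(Gv)_l=1-h$, $u_l=1$ and $t_l=1+S$. Thus (2) is (9). By Cauchy–Schwarz, $(1-h)^2\le(s^2+h^2)(S^2+1)$. So the right side of (9) is at most $s^2+h^2$, which gives (10). ■

Define the decreasing function

$$\varphi(a)=\sqrt{1-\frac{a^2}{(a+s)^2}}\ \le\ \min\{1,\sqrt{2s/a}\}.$$

*Lemma 2:* If m ∉ {k,l}, where k = l is allowed, then

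$$A_{km}A_{ml}\le A_{kl}+\varphi(A_{ml})(A_{kl}+s).$$

*Proof:* Put $a=A_{ml}$. If k = l, take J = {m} in Lemma 1. Then $y_m=a$ and $h=A_{lm}a\in[0,1]$. The right side of (9) is at most $s^2$, so $h\le s\varphi(a)$.

If k ≠ l, we may assume that $d=A_{km}a-A_{kl}>0$. Take J = {m,k}. Then

$$y_k=\frac{-d}{1-A_{km}A_{mk}}\le-d,\qquad y_m=a-A_{mk}y_k\ge a.$$

Now (10) gives $d\le\varphi(a)(A_{kl}+s)$. ■

*Lemma 3:* Let $k_0,\dots,k_{L-1}$ be distinct users, with L ≥ 2 and $k_L=k_0$. Suppose that $a_i:=A_{k_{i+1}k_i}\ge a>0$ for all i, and write φ = φ(a). Then

$$a_0\cdots a_{L-1}\le Ls\varphi(1+\varphi)^L. \tag{11}$$

If a < 1, then also

$$a^L\le\frac{s\varphi(1+\varphi)^L}{1-a}. \tag{12}$$

*Proof:* Put $c_i=A_{k_0k_i}$, so that $c_0=0$ and $c_{L-1}=a_{L-1}$. For 0 ≤ i ≤ L−2, Lemma 2 gives $c_{i+1}a_i\le(1+\varphi)c_i+s\varphi$. Iterating and then dividing by $a_{L-1}$ yields

$$1\le s\varphi(1+\varphi)^L\sum_{i=0}^{L-2}\frac1{a_i\cdots a_{L-1}}.$$

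Each denominator is at least $a_0\cdots a_{L-1}$, which gives (11). The ith denominator is also at least $a^{L-i}$, which gives (12). ■

*Proof of Theorem 2(a):* Here $\sqrt s\le1/16$. Fix l, and put $c_j=A_{jl}$ and $J=\{j:c_j\ge\sqrt s\}$. If J is empty, any m ≠ l satisfies (4). Otherwise we order J and take its first element.

For distinct j, m ∈ J, let $Q_{jm}=A_{jm}c_m/c_j$. Lemma 2 gives $Q_{jm}Q_{mj}=A_{jm}A_{mj}\le s$. Apply Lemma 1 to the set {j,m}. Its solution is $y_j=c_j(1-Q_{jm})/(1-A_{jm}A_{mj})$, and symmetrically for $y_m$. Therefore

$$\frac{(1-Q_{jm})^2c_j^2}{(c_j+s)^2}+\frac{(1-Q_{mj})^2c_m^2}{(c_m+s)^2}\le1. \tag{13}$$

Name the pair so that $Q_{mj}\le Q_{jm}$, and hence $Q_{mj}\le\sqrt s$. Since $c/(c+s)\ge1/(1+\sqrt s)$ for $c\geq\sqrt s$, (13) gives

$$(1-Q_{jm})^2\le(1+\sqrt s)^2-(1-\sqrt s)^2\le\tfrac14.$$

Thus $Q_{jm}\ge1/2$ and $Q_{mj}\le2s$. Write m ≺ j when these two inequalities hold. Every pair in J is related in exactly one direction.

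If m ≺ j ≺ k, then Lemma 2 gives

$$\tfrac14\le Q_{kj}Q_{jm}=A_{kj}A_{jm}\frac{c_m}{c_k}\le(2A_{km}+s)\frac{c_m}{c_k}\le2Q_{km}+\sqrt s.$$

So $Q_{km}\geq3/32>2s$, and therefore m ≺ k. Hence ≺ is a total order. Let m be its first element.

For j ∈ J∖{m} we have

$$\frac{(1-Q_{mj})c_m}{c_m+s}\ge(1-2s)\left(1-\frac s{c_m}\right)\ge1-\frac{3s}{c_m}>0.$$

Also $c_j\le2A_{jm}c_m\le2c_m$ and $s\le c_m$. Now (13) yields

$$|c_j-A_{jm}c_m|\le(c_j+s)\sqrt{6s/c_m}\le3\sqrt{6sc_m}<8\sqrt s.$$

For j ∉ J, including j = l, we have $0\le c_j<\sqrt s$, and Lemma 2 gives $0\le A_{jm}c_m\le2c_j+s\le3\sqrt s$. This proves (4). ■

In matrix form, let C have entries $C_{\pi(l),l}=A_{\pi(l),l}$ and zeros elsewhere. Then (4) says that

$$A=GC+E,\qquad |E_{kl}|\le8\sqrt s\ \text{ for all }k,l. \tag{14}$$

*Proof of Theorem 2(b):* Suppose that A is S-concave for every S. There are finitely many maps π, so one of them satisfies (14) for arbitrarily large S. For this map, A = GC, that is, G(I−C) = I. Each column of C has at most one nonzero entry, and the diagonal is zero. A directed cycle of positive entries would contradict (11) as s → 0. Finally, A = CG, so (2) at x = 0 gives ‖C‖ ≤ 1. Hence every row has norm at most 1.

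Conversely, let C have the three properties. Then A = CG. Fix x ≥ 0 and v, and put $z_l=(Gv)_l/t_l$. By the triangle inequality,

$$\Big(\sum_lC_{kl}^2t_l^2\Big)^{1/2}\le\Big(\sum_lC_{kl}^2\Big)^{1/2}+\sum_lC_{kl}(t_l-1)\le1+(CGx)_k=u_k.$$

Since $(Av)_k=\sum_lC_{kl}t_lz_l$, Cauchy–Schwarz gives $(Av)_k^2/u_k^2\le\sum_{l:C_{kl}>0}z_l^2$. Each l occurs for at most one k, so summing over k gives (2). ■

## Appendix C
## Proof of Theorem 3

*Part (a), lower bound on Γ.* Let $r=(2s^3)^{1/(2K+1)}$, fix δ ∈ (0,1), and take a = (1−δ)r. As S → ∞, we have T/S → 1 and $a^KT=O(S^{(1-K)/(2K+1)})\to0$, so b → 1. The left side of ii) is $a^{2K+1}T^3+2b(a^KT)^2$, which tends to $2(1-\delta)^{2K+1}<2$. By Theorem 1, the uniform ring is S-concave for large S, and it has γ(A) ≥ (1−δ)r.

*Part (a), upper bound on Γ.* Note that r → 0, s/r → 0 and $s\sqrt{2s/r}=r^K$. For fixed λ > 0, (12) therefore shows that a cycle of length L with all gains at least λr in an S-concave network satisfies

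$$(\lambda r)^L\le(1+o(1))\lambda^{-1/2}r^K, \tag{15}$$

where the o(1) term does not depend on the network.

Fix δ > 0. Suppose that S is large and that A is S-concave with γ(A) ≥ (1+Kδ)r. Draw an edge l → k whenever $A_{kl}\ge\delta r$. Every vertex has an incoming edge, so there is a directed cycle. By (15) with λ = δ, every directed cycle has length K. The graph is then a single K-cycle, because any further edge would close a shorter one.

Each row of A thus has exactly one entry that is at least δr. This entry is at least γ(A) − (K−2)δr ≥ (1+δ)r. Now (15) with λ = 1+δ and L = K is a contradiction for large S. This proves (5).

For part (b), write q = γ(A)/(1+γ(A)). It suffices to exhibit an S-concave A with $q^{2K+1}\ge K^{-17}s^3$, and to show that every S-concave A has $q^{2K+1}\le K^{51}s^3$.

*Part (b), lower bound on Γ.* Take the uniform ring with $a^{2K+1}=s^3K^{-15}$. Then $\log(1/a)\ge15\log K/(2K+1)\ge2/K$, so a ≤ 1−1/K and T ≤ 2KS. Since K/(2K+1) ≥ 2/5, we have $a^K\le sK^{-6}$. Therefore

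$$a^KT\le2K^{-5}\le\frac1{8K},\qquad b\ge\frac1{2K},\qquad a^{2K+1}T^3\le8K^{-12}\le\frac{b^3}8.$$

Also $2b(a^KT)^2\le b^3/8$, so i) and ii) hold.

For this ring, $q=(a-a^K)/(1-a^K)\ge a(1-a^{K-1})$. Since (K−1)/(2K+1) ≥ 1/5, we have $a^{K-1}\le K^{-3}$. Bernoulli's inequality gives

$$q^{2K+1}\ge s^3K^{-15}\left(1-\frac{2K+1}{K^3}\right)\ge\frac38s^3K^{-15}\ge s^3K^{-17}.$$

*Part (b), upper bound on Γ.* Let A be S-concave with γ = γ(A) > 0. We show that $q^{2K+1}\le2^{30}K^{21}s^3$, which is at most $K^{51}s^3$. Three cases are immediate.

- If S < 256, then $q^{2K+1}\le1\le2^{24}s^3$.
- If K = 2, Lemma 2 gives $\gamma^2\le A_{12}A_{21}\le s\sqrt{2s/\gamma}$, so $q^5\le\gamma^5\le2s^3$.
- If K ≥ 3 and $\gamma\le32K^{7/2}\sqrt s$, then $q^{2K+1}\le q^6\le2^{30}K^{21}s^3$.

It remains to treat S ≥ 256 and $\gamma>32K^{7/2}\sqrt s$. Since A commutes with G, (14) gives $A=G^{-1}AG=CG+G^{-1}EG$. The vector $\rho=A\mathbf 1$ of row sums therefore satisfies

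$$\rho=C(\mathbf 1+\rho)+d,\qquad\|d\|\le\|G^{-1}\|\,\|E\|\,\|G\mathbf 1\|\le2\cdot8K\sqrt s\cdot K^{3/2}<\frac\gamma{2K}.$$

As $\rho_k\ge\gamma$, every row of C has a positive entry. So π is a permutation, and it has no fixed points. Moreover,

$$A_{\pi(l),l}\ge\left(1-\frac1{2K}\right)\frac{\rho_{\pi(l)}}{1+\rho_l}\qquad\text{for all }l. \tag{16}$$

Take a cycle of π, of length L ≤ K. Multiply (16) around it and use $\rho_l/(1+\rho_l)\ge q$. This shows that the product of its gains is at least $(1-\frac1{2K})^Lq^L\ge q^K/2$.

Since $1+\rho_l\le K$, each gain on the cycle is at least a = γ/(2K). We have $\varphi(a)\le\sqrt{4Ks/\gamma}\le1/K$, and so $(1+\varphi(a))^L\le3$. Now (11) and q ≤ γ give

$$q^K/2\le3Ks\sqrt{4Ks/q}.$$

Hence $q^{2K+1}\le144K^3s^3$, which completes the proof. ■

## Appendix D
## Proof of Theorem 4

For a set U of users, let $I_k=S\sum_{l\in U}A_{kl}$. Let A′ keep only the entries $A_{kl}$ with l ∈ U and k ∉ U, so that $(A')^2=0$. Apply (2) to A′ with $x=S\mathbf 1_U$ and $v=(I-A')\mathbf 1_U$. Then $(I+A')v=\mathbf 1_U$ and $A'v=A'\mathbf 1_U$, and we obtain

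$$\sum_{k\notin U}\left(\frac{I_k}{1+I_k}\right)^2\le|U|. \tag{17}$$

Call an entry of A *large* if it is at least 3s, and *small* otherwise. Since $2(3/4)^2>1$, (17) with |U| = 1 shows that each column has at most one large entry.

Call a row *diffuse* if its small entries sum to at least 70s, and let $n_0$ be the number of diffuse rows. Put each user in U independently with probability θ = 2/35. For a diffuse row k, let X be the part of $I_k$ that comes from small entries. Its mean μ is at least 4 and its variance is at most 3μ. By Cauchy–Schwarz,

$$\mathbb E\frac X{1+X}\ge\frac{\mu^2}{\mathbb E[X(1+X)]}\ge\frac\mu{\mu+4}\ge\frac12.$$

The event k ∉ U is independent of X, because $A_{kk}=0$. Taking expectations in (17) and using Jensen's inequality gives $n_0(1-\theta)/4\le\theta K$. Thus $n_0\le8K/33<K/4$.

We may assume that a = γ(A) − 70s is positive. In every row that is not diffuse, the large entries sum to more than a. Let $n_1$ of these rows have exactly one large entry. There are at most K large entries in all, so $n_1+2(K-n_0-n_1)\le K$. Hence $n_1\ge K-2n_0>K/2$.

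We have found more than K/2 entries exceeding a, in distinct rows and distinct columns. Some index m is therefore both a row index and a column index among them. That is, $A_{ml}>a$ and $A_{km}>a$ for some k, l ≠ m. Reduce these two entries to a and all others to zero. Lemma 2 for the resulting matrix gives $a^2\le s\sqrt{2s/a}$, or $a^5\le2s^3$. This is (7).

For attainment, note that every two-user network is a ring. Fix δ ∈ (0,1). By Theorem 1 and the first paragraph of Appendix C, for large S every two-user network with both gains at most $(1-\delta)(2s^3)^{1/5}$ is S-concave. Disjoint pairs of users give the same conclusion for every even K. ■

## Appendix E
## The Reach of the Conditions in [1]

Let $\alpha_{lk}=g_{lk}/g_{kk}$ and $\sigma_k=\eta_k/g_{kk}$, and suppose that $P_k^{\max}=S\sigma_k$ for all k. Condition v) of [1] requires $(K-1)^2H_{lm}^2\le H_{ll}H_{mm}$ for all l ≠ m, where

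$$H_{ll}=-\hat a_l+\sum_{k\ne l}\alpha_{lk}^2(\hat b_k-\hat a_k),$$

$$H_{lm}=-\alpha_{ml}\hat a_l-\alpha_{lm}\hat a_m+\sum_{k\ne l,m}\alpha_{lk}\alpha_{mk}(\hat b_k-\hat a_k).$$

This must hold for all $\hat a_k$ and $\hat b_k$ in prescribed intervals. Those intervals allow us to set every $\hat a_k$ and $\hat b_k$ to $2/\sigma_k^2$, except for $\hat a_m=2/(\sigma_m(1+S))^2$. With this choice, $|H_{lm}|\ge\alpha_{ml}\hat a_l$ and $H_{ll}H_{mm}\le\hat a_l\hat a_m$. Hence

$$A_{lm}=\frac{\alpha_{ml}\sigma_m}{\sigma_l}\le\frac1{(K-1)(1+S)},$$

and every row of A sums to at most 1/(1+S). ■
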